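# The center of a smoothed point process is made of bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The center-based $h$-depth of Xu, Wang and Wu ranks point process observations by their distance to a Karcher mean, computed after Gaussian smoothing. This center is itself a list of event times, so one may ask whether it resembles the data. We show that at high intensity it does not. Almost all of its events are tied in a few bursts, and the number of bursts depends on the arithmetic of the mean count $\Lambda$. It has order $\sqrt\Lambda$ when $\Lambda$ is an integer, and is asymptotic to $\log\Lambda/\log\log\Lambda$ when $\Lambda$ stays away from the integers. One formula, involving the best degree of an equal-weight quadrature rule, covers the whole transition. The burst times follow the arcsine law for every continuous positive intensity, whose shape appears only in the burst sizes. For the empirical center, the regime is decided by whether the sample size divides the total number of events.

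*Keywords:* statistical depth, point process, Karcher mean, tied events, Chebyshev-type quadrature, arcsine law

## 1 Introduction

A depth on temporal point processes must account for both the number of events and their times. Liu and Wu (2017) treated these with two separate factors. Xu, Wang and Wu (2021) combined them by smoothing each observation into a curve and adapting the $h$-depth of Cuevas, Febrero and Fraiman (2007). Their modified $h$-depth is maximal at a center, defined as a Karcher mean in the space of event time vectors. They bounded the number of events in the empirical center and proved its consistency.

The shape of this center was left unexamined. For a homogeneous Poisson process one might expect evenly spaced events. Yet in their simulation with mean count $4.5$, the vector $(20,40,60,80)$ is beaten by $(23.02,28.29,67.59,78.88)$, whose events have drawn together in pairs. Their space permits ties, although an orderly process never produces one. We therefore ask: **how many distinct event times does the center have, and where are they?**

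We answer this for their Gaussian kernel as the mean count $\Lambda$ grows. The answer depends on the distance from $\Lambda$ to the nearest integer. A center has a whole number of events, and it can hide the resulting surplus or deficit in an oscillation that smoothing almost removes. The cost of doing so limits how closely it can follow the mean curve, and this accuracy determines the number of bursts.

The closest earlier work concerns equal-weight, or Chebyshev-type, quadrature. Bernstein (1937) showed that $n$ equal weights on an interval reach only degree of order $\sqrt n$. Kuijlaars (1993), Kane (2015), and Gilboa and Peled (2017) extended this to other weight functions. Rabinowitz and Richter (1970) studied equal-weight rules of minimum norm on spaces of analytic functions. Repeated nodes in best approximate rules were observed by Barnhill, Dennis and Nielson (1969), and their presence was proved by Salkauskas (1973) and by Gautschi and Yanagiwara (1974). To our knowledge, neither the asymptotic number of repeated nodes nor their distribution has been determined. Those problems also fix the total mass, so the arithmetic effect cannot arise in them.

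When the weights are free, atoms have been bounded by counting zeros of a gradient function. Polyanskiy and Wu (2020) did this for mixture likelihoods, and Logarajah, Knoblauch and Sharrock (2026) for the Gaussian maximum mean discrepancy. We borrow that idea. Here the weights are integers, so new arguments are needed to count ties, obtain a matching lower bound, and construct competitors.

Section 2 sets up the problem and states four lemmas. Section 3 contains the main theorems, Section 4 applies them, and Section 5 lists what remains open. The proofs are in the appendices.

## 2 Methods

### 2.1 The Center as an Approximation Problem

Map the time interval $[0,T]$ to $I=[-1,1]$. Up to a constant factor, the kernel $c_1e^{-c_2x^2/T^2}$ becomes $e^{-cx^2}$ with $c=c_2/4$, which we keep fixed. We identify an event time vector with a sum of unit point masses, and write $\Omega$ for the set of these configurations. For a finite signed measure $\sigma$ on $I$, put

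$$f_\sigma(u)=\int e^{-c(u-x)^2}\,d\sigma(x),\qquad m_k(\sigma)=\int x^k\,d\sigma(x).$$

We write $|\sigma|$ for the total variation and $\|\cdot\|$ for the norm of $\mathbb L^2(I)$.

Let $S$ be a point process with $\mathbb E|S|^2<\infty$ and mean measure $\mu$. Then

$$\mathbb E\|f_s-f_S\|^2=\|f_{s-\mu}\|^2+\mathbb E\|f_{S-\mu}\|^2 .$$

The same identity holds for a sample, with $\mu=N^{-1}\sum_{i=1}^N S_i$. The following definition therefore covers both the population and the empirical Karcher mean.

**Definition 1.** A *center* of $\mu$ is a minimizer of $\|f_{s-\mu}\|$ over $s\in\Omega$. A *burst* is a time carrying at least two events of $s$. An event outside the bursts is *isolated*.

Centers exist by compactness, since $f_s\ge e^{-4c}|s|$ on $I$. We do not assume uniqueness.

### 2.2 Equal-Weight Quadrature and Regular Intensities

An *$n$-node rule of degree $d$* for a probability measure $\nu$ is a configuration $s$ with $m_k(s)=n\,m_k(\nu)$ for $0\le k\le d$. Nodes may coincide. We use the following known result.

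**Proposition 1** (Gilboa and Peled, 2017). *Given $0<a\le A$, there are $c_0,C_0>0$ such that, for all large $n$:*

1. *every probability measure on $I$ that dominates $a\,dx$ has an $n$-node rule of degree $\lfloor c_0\sqrt n\rfloor$;*
2. *a probability density with values in $[a,A]$ has no $n$-node rule of degree above $C_0\sqrt n$.*

Part 2 follows from their Theorem 1.1. For densities, part 1 is their Corollary 4.2 with end intervals of length of order $d^{-2}$ as the exceptional set. It extends to measures by weak approximation and compactness of $I^n$.

Fix a continuous, strictly positive probability density $\rho$ on $I$. The main example is $\mu=\Lambda\rho\,dx$. The next definition also admits empirical mean measures.

**Definition 2.** A sequence of positive measures $\mu$ with $\Lambda=|\mu|\to\infty$ is *regular* if $\mu$ has the same moments as $\Lambda\rho_\Lambda\,dx$ up to order $d_\Lambda$, where $\rho_\Lambda\to\rho$ uniformly and $d_\Lambda/\sqrt\Lambda\to\infty$.

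Let $n$ be an integer nearest to $\Lambda$, and let $\Delta=|\Lambda-n|$. Let $t$ be the largest degree of an $n$-node rule for $\mu/\Lambda$. For a regular sequence, Proposition 1 gives $t\asymp\sqrt\Lambda$. Define

$$L=\log\frac{\Lambda}{\Delta},\qquad \beta=\min\Big\{\frac t2,\ \frac{L}{\log L}\Big\},\tag{1}$$

with $\beta=t/2$ when $\Delta=0$. Then $\beta\to\infty$ and $\beta=O(\sqrt\Lambda)$. We also put

$$d\omega(x)=\frac{dx}{\pi\sqrt{1-x^2}},\qquad G(x)=\pi\rho(x)\sqrt{1-x^2},$$

so that $\omega$ is the arcsine law and $G\,d\omega=\rho\,dx$. Throughout, $C$ denotes a constant depending only on $c$ and $\rho$, which may change between occurrences.

### 2.3 From Smoothed Curves to Moments

Comparing Gaussian mixtures through moments is standard (see Wu and Yang, 2020). We need the following form, proved in Appendix A.

**Lemma 1.** *Let $|\sigma|\le M$ and let $d\ge2$ be an integer.*

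1. *If $\int x^ke^{-cx^2}d\sigma=0$ for all $k<d$, or if $m_k(\sigma)=0$ for all $k<2d$, then $\|f_\sigma\|\le MC^dd^{-d}$.*
2. *If $\|f_\sigma\|\le Md^{-d}$, then $|m_k(\sigma)|\le MC^dd^{(k-d)/2}$ for all $k\ge0$.*

The case $k=0$ of part 2 is the source of the arithmetic effect, because $|m_0(s-\mu)|\ge\Delta$ for every $s\in\Omega$.

### 2.4 Counting Bursts

A center with many bursts must be very accurate. This is the content of the next lemma, proved in Appendix B.

**Lemma 2.** *Let $s$ be a center of $\mu$ with $b$ bursts and $p$ distinct times. Put $\sigma=s-\mu$, and suppose that $|\sigma|\le M$. For every integer $Z$ with $1\le Z\le\max\{p-2,\,2b-5\}$,*

$$\|f_\sigma\|\le C^Z\big(MZ^{-Z}+|m_0(\sigma)|\,Z^{-Z/2}\big).$$

Conversely, an accurate configuration cannot put much mass in a short window. Let $\mu$ be regular, and let $q\to\infty$ be integers with $q=O(\sqrt\Lambda)$. Consider configurations $s$ such that, for a fixed $\gamma>0$,

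$$\max_{0\le k\le 2q}|m_k(s-\mu)|\le\Lambda q^{-\gamma q}.\tag{2}$$

Put $\tau=1/(q\log q)$ and $W_x=[x,x+2\tau]$.

**Lemma 3.** *Assume (2).*

1. *$s/\Lambda\to\rho\,dx$ weakly, and $s(W_x)\le(1+o(1))\Lambda G(x)/q$ locally uniformly in $x\in(-1,1)$.*
2. *Let $X\subset I$ be finite sets whose windows $W_x$, $x\in X$, cover all but $o(\Lambda)$ events of $s$. Then, for every nonnegative $\varphi\in C_c(-1,1)$,*
$$\liminf\ q^{-1}\sum_{x\in X}\varphi(x)\ge\int\varphi\,d\omega .$$

The proof in Appendix C uses the classical upper estimate for Christoffel functions (see Máté, Nevai and Totik, 1991).

### 2.5 Correcting Moments

Our last lemma allows small moment errors to be removed exactly, even when events are tied.

**Lemma 4.** *Assume (2). There are integers $R=(2-o(1))q$ with $R<2q$, radii $r=q^{-o(q)}$, and continuous maps $v\mapsto s_v$ from $[-r,r]^R$ to the configurations with $|s|$ events, such that*

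$$m_k(s_v)=m_k(s)+v_k,\qquad 1\le k\le R.$$

The proof is in Appendix D. Splitting multiple nodes while preserving moments is an idea from the constructions of Bernstein (1937) and Kuijlaars (1993).

## 3 Asymptotic Theory

Our main result describes every center of a regular sequence. It is proved in Appendix E.

**Theorem 1.** *Let $\mu$ be regular, let $s$ be any center of $\mu$, and let $\mathcal B$ be its set of bursts. With $\beta$ as in (1), the following hold as $\Lambda\to\infty$.*

1. *(Number of events.) Eventually $|s|\in\{\lfloor\Lambda\rfloor,\lceil\Lambda\rceil\}$.*
2. *(Accuracy.) $\|f_s-f_\mu\|=\Lambda\,\beta^{-(2+o(1))\beta}$.*
3. *(Number of bursts.) $\#\mathcal B=(1+o(1))\beta$, and $s$ has at most $(2+o(1))\beta$ distinct times.*
4. *(Burst times.) $\beta^{-1}\sum_{x\in\mathcal B}\delta_x\to\omega$ weakly.*
5. *(Burst sizes.)*
$$\sum_{x\in\mathcal B}\Big|\,s(\{x\})-\frac{\pi\Lambda}{\beta}\,\rho(x)\sqrt{1-x^2}\,\Big|=o(\Lambda).$$

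**Remark 1.** The theorem uses only the mean measure. It applies equally to Poisson, Cox, renewal and Hawkes processes, whenever their mean measures are regular and their counts have finite variance.

For the empirical center, suppose that the $N$ observations contain $P$ events in total, and that the pooled event times are independent draws from $\rho$. This is the law of a Poisson sample with intensity proportional to $\rho$, conditional on its total count.

**Theorem 2.** *Suppose that $\Lambda=P/N\to\infty$, $N/\log\Lambda\to\infty$ and $\log N=O(\log\Lambda)$. Then the conclusions of Theorem 1 hold in probability, uniformly over empirical centers. Moreover:*

1. *If $N$ does not divide $P$, the number of bursts is*
$$(1+o_p(1))\frac{L}{\log L}\asymp\frac{\log\Lambda}{\log\log\Lambda},\qquad L=\log\frac{P}{\operatorname{dist}(P,N\mathbb Z)}.$$
2. *If $N$ divides $P$, there are $(1+o_p(1))\,t/2$ bursts and $(1+o_p(1))\,t/2$ isolated events. With probability tending to one, $t\asymp\sqrt\Lambda$.*

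The proof is in Appendix F.

**Remark 2.** Part 2 shows that the bound on distinct times in Theorem 1 is attained. It also shows how unstable the event times of the center are. If $N$ divides $P$, deleting one random event from the entire data set reduces the number of bursts from order $\sqrt\Lambda$ to $(1+o_p(1))\log P/\log\log P$.

## 4 Application Results

### 4.1 Poisson Processes

For a Poisson process with intensity $\Lambda\rho$, Theorem 1 gives the following regimes.

| Distance $\Delta$ from $\Lambda$ to the integers | Number of bursts | Distance to the mean curve |
|---|---|---|
| bounded below | $\sim\log\Lambda/\log\log\Lambda$ | $\Lambda^{-1+o(1)}$ |
| $\exp(-\Lambda^\alpha)$, $0<\alpha<1/2$ | $\sim\Lambda^\alpha/(\alpha\log\Lambda)$ | $\exp(-(2+o(1))\Lambda^\alpha)$ |
| $0$ | $\sim t/2\asymp\sqrt\Lambda$ | $\exp(-(\tfrac12+o(1))\,t\log\Lambda)$ |

In the homogeneous case, the bursts crowd toward the ends of the interval and their sizes trace a semicircle. In the inhomogeneous case, the limiting distribution of burst times is unchanged. A peak in the intensity produces larger bursts rather than more of them.

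### 4.2 Computing the Depth

Xu, Wang and Wu search over the number of events in the center by reversible-jump annealing. For large $\Lambda$, part 1 of Theorem 1 leaves at most two candidates.

For ranking, the center can be bypassed. The function $y\mapsto e^{-y^2/2h}$ is Lipschitz, and $\beta\ge(1-o(1))\log\Lambda/\log\log\Lambda$. For fixed $h$, part 2 therefore gives

$$\sup_{x\in\Omega}\Big|e^{-\|f_x-f_s\|^2/2h}-e^{-\|f_x-f_\mu\|^2/2h}\Big|\le\Lambda^{-1+o(1)}.$$

Thus the modified $h$-depth is stable even though the event times of its center are not, and the mean curve gives nearly the same depth values.

## 5 Summary and Future Work

We have determined the asymptotic number, locations and sizes of the bursts that make up the center of a Gaussian-smoothed point process. The center is an excellent approximation to the mean curve, but it should not be read as a typical observation.

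Our results are asymptotic at a fixed bandwidth, and do not cover small counts such as $\Lambda=4.5$. In the integer regime we identify the burst count with $t/2$, but we use only the order of magnitude of $t$ and do not evaluate its constant. Outside part 2 of Theorem 2, we have only an upper bound on the number of isolated events. It would also be useful to know which proper kernels give centers without ties.

## Appendix A: Proof of Lemma 1

Put $\tilde m_k=\int x^ke^{-cx^2}d\sigma$, so that $|\tilde m_k|\le M$ and

$$e^{cu^2}f_\sigma(u)=\sum_{k\ge0}\frac{(2c)^k}{k!}\,\tilde m_k\,u^k.\tag{3}$$

We use the elementary bound

$$y^j/j!\le e^{2yd}(2d)^{-j},\qquad y>0,\ j\ge0.\tag{4}$$

It shows that the terms with $k\ge d$ in (3) sum to at most $MC^dd^{-d}$ in absolute value on $I$. This proves part 1 under its first hypothesis.

Under the second hypothesis, only indices $j\ge d-k/2$ contribute to $\tilde m_k=\sum_j(-c)^jm_{k+2j}(\sigma)/j!$. By (4), $|\tilde m_k|\le MC^dd^{k/2-d}$ for $k<d$. Inserting this in (3) and using (4) again completes part 1.

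For part 2, the terms with $k<d$ in (3) form a polynomial of norm at most $MC^dd^{-d}$. The coefficients of a polynomial of degree less than $d$ are at most $C^d$ times its norm, as one sees by expanding in Legendre polynomials. Hence $|\tilde m_k|\le MC^dd^{k-d}$ for $k<d$. Together with $|\tilde m_k|\le M$, this gives $|\tilde m_k|\le MC^dd^{(k-d)/2}$ for every $k$. Finally,

$$|m_k(\sigma)|=\Big|\sum_j\frac{c^j}{j!}\tilde m_{k+2j}\Big|\le MC^dd^{(k-d)/2}e^{cd}.\qquad\square$$

## Appendix B: Proof of Lemma 2

Let $\epsilon=\|f_\sigma\|$, which we may assume positive. Define on $\mathbb R$

$$w(x)=\int_Ie^{-c(u-x)^2}f_\sigma(u)\,du .$$

Then $\int w\,d\sigma=\epsilon^2$ and $w(x)\to0$ as $x\to\infty$. In particular, the analytic function $w'$ is not identically zero.

Moving an interior event from $x$ to $x+y$ changes $\epsilon^2$ by $2yw'(x)+O(y^2)$, so $w'(x)=0$. Splitting two events at $x$ into events at $x\pm y$ changes it by $2y^2w''(x)+O(y^4)$. Hence $w''\ge0$ at each interior burst.

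We count the zeros of $w'$ in $I$ with multiplicity. There are at least $p-2$. Let $b'\ge b-2$ be the number of interior bursts, and suppose that $b_1$ of them are simple zeros. The bursts supply at least $2b'-b_1$ zeros. Between two consecutive bursts that are simple zeros, $w'$ changes sign from positive to negative. This happens at a zero of odd order, which either is not a burst or has order at least three. In both cases it supplies one further zero. The total is therefore at least $2b'-1\ge2b-5$.

Consequently the function

$$H(x)=e^{cx^2}w'(x)=\int_I2c(u-x)e^{2cux}e^{-cu^2}f_\sigma(u)\,du$$

has at least $Z$ zeros in $I$. Differentiation and the Cauchy–Schwarz inequality give $|H^{(Z)}(x)|\le\epsilon C^Z(1+|x|)e^{2c|x|}$. The remainder formula for Hermite interpolation at $Z$ zeros now yields

$$|H(x)|\le\epsilon\,C^ZZ^{-Z}(1+|x|)^{Z+1}e^{2c|x|},\qquad x\in\mathbb R.$$

It follows that $|w-w(0)|\le\epsilon C^ZZ^{-Z}$ on $I$. Since $w$ vanishes at infinity, we also have

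$$|w(0)|\le\int_0^\infty e^{-cx^2}|H(x)|\,dx\le\epsilon\,C^ZZ^{-Z/2}.$$

Insert both bounds in $\epsilon^2=\int(w-w(0))\,d\sigma+w(0)\,m_0(\sigma)$ and divide by $\epsilon$. $\square$

## Appendix C: Proof of Lemma 3

Each moment of $s/\Lambda$ converges to that of $\rho$, which gives the weak convergence. For $x=\cos\alpha$ and $y=\cos\phi$, let

$$V_x(y)=1+2\sum_{j=1}^{q-1}\cos j\alpha\,\cos j\phi=\sum_{\pm}\frac{\sin\big((q-\frac12)(\alpha\pm\phi)\big)}{2\sin\big((\alpha\pm\phi)/2\big)} .$$

This is a polynomial in $y$ of degree less than $q$, whose coefficients have absolute sum at most $C^q$. The following hold uniformly for $x$ in a compact subset of $(-1,1)$:

- $V_x=(1+o(1))q$ on $W_x$, since $q\tau\to0$;
- $V_x(y)=O(1)$ when $|y-x|$ is bounded below;
- $\int V_x^2\,d\omega=V_x(x)=q+O(1)$, by orthogonality.

The last two facts give $\int V_x^2\rho\,dy=\int V_x^2G\,d\omega=(1+o(1))qG(x)$. By (2) and regularity,

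$$(1-o(1))\,q^2s(W_x)\le\int V_x^2\,ds\le\Lambda\int V_x^2\rho_\Lambda\,dy+\Lambda C^qq^{-\gamma q}=(1+o(1))\Lambda qG(x).$$

This proves part 1.

For part 2, put $\psi=\varphi/G$ and assign each covered event to one window containing it. Weak convergence, uniform continuity of $\psi$, and part 1 give

$$\int\varphi\,d\omega=\frac1\Lambda\int\psi\,ds+o(1)\le\frac1\Lambda\sum_{x\in X}\psi(x)s(W_x)+o(1)\le\frac{1+o(1)}q\sum_{x\in X}\varphi(x)+o(1).\qquad\square$$

## Appendix D: Proof of Lemma 4

**Selecting pairs.** Scan the events in $[-1+2\tau,1-2\tau]$ from left to right. Let $y$ be the leftmost remaining event. If another remaining event $y'$ lies in $[y,y+\tau]$, record the pair $(y,y')$ and remove all events in $W_y$. Otherwise discard $y$.

Discarded events are more than $\tau$ apart, so there are $O(q\log q)=o(\Lambda)$ of them. By weak convergence, only $o(\Lambda)$ events lie outside the scanned interval. Lemma 3 therefore shows that at least $(1-o(1))q$ pairs are recorded. Keep $B\le q$ of them, with $B\sim q$. They satisfy

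$$y_i\le y_i'\le y_i+\tau,\qquad y_{i+1}>y_i+2\tau .$$

Let $\Pi(x)=\prod_{i=1}^B(x-y_i)(x-y_i')$. Put $z_0=y_1-\tau/2$ and $z_i=y_i+3\tau/2$ for $1\le i\le B$. These points lie in $I$, and $z_{i-1}<y_i<z_i$. Both members of pair $j$ are at distance at least $(i-j+1)\tau/2$ from $z_i$ if $j\le i$, and at least $(j-i)\tau/2$ if $j>i$. Thus

$$\Pi(z_i)\ge(\tau/2)^{2B}\big(i!\,(B-i)!\big)^2\ge(\tau/4)^{2B}(B!)^2=:4\kappa .$$

Here $\kappa\le1$ and $\kappa=q^{-o(q)}$. Any real polynomial of degree $2B$ within $\kappa$ of $\Pi-2\kappa$ on $I$ is negative at each $y_i$ and positive at each $z_i$. It therefore has $2B$ simple roots in $I$.

**Moving the pairs.** Set $R=2B-1$ and $r=\kappa/(2R\,4^B)$. For $v\in[-r,r]^R$, define $e_j(v)$ and $Q_v$ by

$$\prod_{i=1}^B(1-y_iz)(1-y_i'z)\,\exp\Big(-\sum_{k=1}^R\frac{v_kz^k}k\Big)=\sum_{j\ge0}e_j(v)z^j,\tag{5}$$

$$Q_v(x)=\sum_{j=0}^Re_j(v)x^{2B-j}+\Pi(0)-2\kappa .$$

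Then $Q_0=\Pi-2\kappa$, and $\sum_j|e_j(v)-e_j(0)|\le4^B(e^{Rr}-1)\le\kappa$. Hence $Q_v$ has $2B$ simple roots in $I$, which depend continuously on $v$.

The polynomial $z^{2B}Q_v(1/z)$ agrees with (5) through order $R$. Taking formal logarithms shows that, for $1\le k\le R$, the $k$th power sum of the roots exceeds that of the paired events by $v_k$. Replace the paired events by these roots to obtain $s_v$. $\square$

## Appendix E: Proof of Theorem 1

Write $\epsilon=\|f_{s-\mu}\|$ and $\bar\mu=\Lambda\rho_\Lambda\,dx$. We use Proposition 1 with $a=\frac13\min\rho$ and $A=2\max\rho$. All statements are for large $\Lambda$.

Comparison with the empty configuration gives $|s|\le2e^{4c}\Lambda$, so $|s-\mu|\le M:=3e^{4c}\Lambda$. By regularity and Lemma 1,

$$\|f_{\bar\mu-\mu}\|\le\Lambda C^dd^{-d}\qquad\text{whenever }2\le d=O(\sqrt\Lambda).\tag{6}$$

**Step 1: the number of events.** Suppose that $\big||s|-\Lambda\big|\ge1$ along a subsequence. Let $n'$ be $\lceil\Lambda\rceil$ if $|s|>\Lambda$, and $\lfloor\Lambda\rfloor$ otherwise. Then $n'=\lambda|s|+(1-\lambda)\Lambda$ for some $\lambda\in[0,1/2]$.

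The measure $\nu=\lambda s+(1-\lambda)\bar\mu$ has mass $n'$, and $\nu/n'$ dominates $a\,dx$. Proposition 1 gives a configuration with the same moments as $\nu$ below order $2d$, for some $d\asymp\sqrt\Lambda$. Using it as a competitor, Lemma 1 and (6) give

$$\epsilon\le\epsilon/2+\Lambda C^dd^{-d}.$$

Part 2 of Lemma 1, applied with $\lfloor d/2\rfloor$ and $k=0$, now gives $|s|-\Lambda\to0$. This contradiction proves part 1.

**Step 2: a lower bound on the error.** Fix $\eta\in(0,1)$ and let $d=\lceil2(1+\eta)\beta\rceil$. We claim that $\epsilon>Md^{-d}$. Suppose this fails along a subsequence. We may assume that the same term always attains the minimum in (1).

If $\beta=L/\log L$, Lemma 1 gives $\Delta\le|m_0(s-\mu)|\le MC^dd^{-d/2}$. Then

$$L\ge\tfrac12d\log d-O(d)=(1+\eta+o(1))L,$$

which is impossible.

If $\beta=t/2$, put $q=\lfloor(1+\eta/2)t/2\rfloor$. Since $d\asymp\sqrt\Lambda$ and $d-2q\ge\eta t/2$, Lemma 1 gives $|m_k(s-\mu)|\le q^{-\gamma q}$ for $k\le2q$ and some $\gamma>0$. In particular, $|s|=n$ and $\Delta\le q^{-\gamma q}$. The numbers

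$$v_k=(n/\Lambda)\,m_k(\mu)-m_k(s),\qquad 1\le k\le R,$$

are at most $2q^{-\gamma q}\le r$ in absolute value, with $R$ and $r$ as in Lemma 4. That lemma produces an $n$-node rule for $\mu/\Lambda$ of degree $R=(1+\eta/2-o(1))t>t$. This contradicts the definition of $t$.

**Step 3: an upper bound on the error.** Fix $\eta\in(0,1)$ and now let $d=2\lfloor(1-\eta)\beta\rfloor$. We claim that $\epsilon\le\Lambda C^dd^{-d}$.

We first adjust the total mass. Let $\ell_d$ be the Legendre polynomial of degree $d$, so that $|\ell_d|\le1$ on $I$. Rodrigues' formula gives $\int_I x^{2j}\ell_d\ge0$ for all $j$, and $\int_I x^d\ell_d=2^{-d}\int_I(1-x^2)^d\ge C^{-d}$. Expanding the exponential, we obtain

$$\int_Ie^{cx^2}\ell_d(x)\,dx\ge C^{-d}d^{-d/2}.$$

Choose $\theta$ so that $\nu=\bar\mu+\theta e^{cx^2}\ell_d(x)\,dx$ has total mass $n$. By (1), $\frac12d\log d\le(1-\eta)L$. Hence

$$\Delta\le\Lambda d^{-(1+\eta)d/2},\qquad|\theta|\le\Delta\,C^dd^{d/2}\le\Lambda d^{-\eta d/3}.\tag{7}$$

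Thus $\nu/n$ is a probability measure dominating $a\,dx$. Since $\ell_d$ is orthogonal to polynomials of lower degree, Lemma 1 and (6) give $\|f_{\nu-\mu}\|\le\Lambda C^dd^{-d}$. It remains to find $s'\in\Omega$ with $\|f_{s'-\nu}\|\le\Lambda C^dd^{-d}$.

If $2d\le c_0\sqrt n$, this follows from Proposition 1 and Lemma 1.

Otherwise $d\asymp t\asymp\sqrt\Lambda$ and $d\le(1-\eta)t$. Let $s^0$ be an $n$-node rule of degree $t$ for $\mu/\Lambda$. By (7), it satisfies (2) with $q=\lfloor t/2\rfloor$, and

$$|m_l(s^0-\nu)|\le d^{-\eta d/4},\qquad l\le t.\tag{8}$$

Apply Lemma 4 to $s^0$. It gives $R\le t$ with $R-d-1\ge\eta t/2$. We use only vectors $v\in[-r,r]^{d+1}$, padded with zeros.

For $1\le k\le d+1$, define

$$\psi_k(x)=k\int_0^xy^{k-1}e^{-cy^2}dy=\sum_{j\ge0}\frac{(-c)^j}{j!}\,\frac{k}{k+2j}\,x^{k+2j}.$$

Let $U_{kl}$ be the coefficient of $x^l$ in $\psi_k$, for $1\le k,l\le d+1$. The matrix $U$ is upper triangular with unit diagonal, and its absolute row sums are at most $e^c$. Back substitution gives $\|U^{-1}\|_{\infty\to\infty}\le e^{c(d+1)}$. Write

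$$\int\psi_k\,d(s^0_v-\nu)=(Uv)_k+\xi_k(v).$$

The function $\xi$ is continuous. Bounding the moments of order at most $R$ by (8), and the higher ones by $2n$, we find from (4) that

$$|\xi_k(v)|\le e^cd^{-\eta d/4}+2n\sum_{j\ge\eta t/4}\frac{c^j}{j!}\le d^{-\gamma d}$$

for some fixed $\gamma>0$. Since $r=d^{-o(d)}$, the map $v\mapsto-U^{-1}\xi(v)$ sends $[-r,r]^{d+1}$ into itself. Brouwer's theorem gives a fixed point $v$.

For $s'=s^0_v$, the measure $s'-\nu$ annihilates $1,\psi_1,\dots,\psi_{d+1}$. Their span contains $x^ke^{-cx^2}$ for every $k<d$, as differentiation shows. Lemma 1 now proves the claim.

**Step 4: the bursts.** From here on, let $d$ be the largest integer with $\epsilon\le Md^{-d}$. Since $\eta$ was arbitrary in Steps 2 and 3, we have $d\sim2\beta$. This proves part 2. Lemma 1 also gives

$$|m_k(s-\mu)|\le MC^dd^{(k-d)/2},\qquad k\ge0.\tag{9}$$

Fix $\eta\in(0,1)$. If $Z=\lceil(1+\eta)d\rceil$ were admissible in Lemma 2, then (9) with $k=0$ would give

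$$M(d+1)^{-(d+1)}<\epsilon\le MC^d\big(Z^{-Z}+d^{-d/2}Z^{-Z/2}\big)\le MC^dd^{-(1+\eta/2)d}.$$

This fails for large $d$. Hence $s$ has at most $(2+o(1))\beta$ distinct times and at most $(1+o(1))\beta$ bursts. In particular, only $o(\Lambda)$ events are isolated.

By (9), condition (2) holds with $q=\lfloor(1-\eta)d/2\rfloor$. Apply part 2 of Lemma 3 with $X=\mathcal B$, and then let $\eta\downarrow0$. Every weak limit of $\beta^{-1}\sum_{x\in\mathcal B}\delta_x$ dominates $\omega$. It also has mass at most one, so it equals $\omega$. This proves parts 3 and 4.

Finally, put $u_x=s(\{x\})-\Lambda G(x)/\beta$. Part 4 and $\int G\,d\omega=1$ give $\sum_{x\in\mathcal B}u_x=o(\Lambda)$. For each compact interval $J\subset(-1,1)$, part 1 of Lemma 3, with $\eta$ arbitrarily small, gives

$$\sum_{x\in\mathcal B}\max(u_x,0)\le o(\Lambda)+s(I\setminus J)=o(\Lambda)+\Lambda\int_{I\setminus J}\rho .$$

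Letting $J$ exhaust $(-1,1)$ shows that the left side is $o(\Lambda)$. Therefore $\sum_{x\in\mathcal B}|u_x|=o(\Lambda)$, which is part 5. $\square$

## Appendix F: Proof of Theorem 2

**Regularity.** Let $\mu=N^{-1}\sum_iS_i$ and $\kappa=\min\{(N/\log\Lambda)^{1/2},\Lambda\}$, so that $\kappa\to\infty$. Divide $I$ into $\lceil\kappa\Lambda\rceil$ equal cells. The expected pooled count of each cell is at least a constant times $\kappa\log\Lambda$. By Chernoff's bound, with probability tending to one, every count is within a factor $1\pm\kappa^{-1/4}$ of its mean.

On this event, let $g$ be a polynomial of degree at most $d_\Lambda=\lfloor\kappa^{1/4}\sqrt\Lambda\rfloor$. Comparing the two measures cell by cell gives

$$\Big|\frac1\Lambda\int g\,d\mu-\int g\rho\Big|\le C\kappa^{-1/4}\int_I|g|+\frac C{\kappa\Lambda}\int_I|g'|\le C\kappa^{-1/4}\int_I|g|.$$

The last step uses the Markov inequality $\int_I|g'|\le C(\deg g)^2\int_I|g|$ of Hille, Szegő and Tamarkin (1937). By the Hahn–Banach theorem, there is a function $\rho_\Lambda$ within $C\kappa^{-1/4}$ of $\rho$ that has the same moments as $\mu/\Lambda$ up to order $d_\Lambda$.

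Every sequence of samples from these events is therefore regular. Theorem 1 applies to every such sequence and every choice of centers, so its error terms are uniform on these events. If $N$ does not divide $P$, then $1/N\le\Delta\le1/2$. Thus $L\asymp\log\Lambda$, and part 1 follows.

**Isolated events.** Suppose that $N$ divides $P$, so that $\beta=t/2$. It remains to show that the center has at least $(1-o_p(1))t$ distinct times. We show that configurations with fewer times are unlikely to come close enough to the sample moments.

Fix $\eta\in(0,1/2)$, and consider an integer $k\asymp\sqrt\Lambda$. Put $\zeta=k^{-\eta k/4}$ and $p=\lfloor(1-\eta)k\rfloor$. Let $A_k\subset\mathbb R^k$ consist of all vectors within sup-distance $\zeta$ of $(m_1(s'),\dots,m_k(s'))$, for some configuration $s'$ with $\Lambda$ events and at most $p$ distinct times.

There are at most $(\Lambda+1)^p$ choices of multiplicities. Rounding the times to a grid of mesh $\zeta/(k\Lambda)$ changes each of these moments by at most $\zeta$. Therefore

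$$\operatorname{vol}(A_k)\le(\Lambda+1)^p\,(3k\Lambda/\zeta)^p\,(4\zeta)^k\le\exp\big(-\tfrac14\eta^2k^2\log k+O(k\log k)\big).$$

Divide $I$ into $2k$ equal intervals. Except with probability $ke^{-aP/k}$, each even-numbered interval contains a pooled event. There are at most $P^k$ ways to specify the indices of $k$ such events. Fix the indices, and condition on all other events.

On the product of the even-numbered intervals, the map from the $k$ remaining times to $(m_1(\mu),\dots,m_k(\mu))$ is injective, because the first $k$ power sums determine $k$ ordered numbers. Its Jacobian has absolute value

$$N^{-k}k!\prod_{i<j}|x_j-x_i|\ge N^{-k}\prod_{l=1}^{k-1}\frac{l!}{k^l}\ge N^{-k}e^{-k^2}.$$

Changing variables, we obtain

$$\mathbb P\big((m_j(\mu))_{j=1}^k\in A_k\big)\le ke^{-aP/k}+(PN\max\rho)^k\,e^{k^2}\operatorname{vol}(A_k).$$

Since $\log(PN)=O(\log k)$, the sum of these probabilities over all $k$ between any two fixed positive multiples of $\sqrt\Lambda$ tends to zero.

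On the regularity event, the center has $\Lambda$ events and satisfies (9) with $d\sim t$. Take $k=\lfloor(1-\eta)d\rfloor$. Then (9) gives $|m_j(s-\mu)|\le\zeta$ for all $j\le k$. With probability tending to one, every center therefore has more than $\lfloor(1-\eta)k\rfloor$ distinct times.

Since $\eta$ is arbitrary, part 3 of Theorem 1 shows that there are $(1+o_p(1))t$ distinct times, of which $(1+o_p(1))t/2$ are bursts. The others are isolated events. $\square$
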